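# Community detection in sparse time-evolving graphs with many classes: an exact threshold on the line and a critical dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sparse dynamical stochastic block model with $k$ classes of equal size, observed over a long horizon. Nodes move between classes according to a symmetric, positive semidefinite transition matrix. When the classes lie on a line and nodes hop between neighboring classes, at a rate per snapshot of at most a small constant times $k$, we prove that the dynamical Kesten–Stigum bound is the exact detectability threshold. This holds for every $k$ and every average degree, and the threshold is reached in polynomial time. For a general transition matrix, we locate the threshold within a factor $O(\log k)$ of its Faber–Krahn constant. On $d$-dimensional grids of classes with hopping rate at most one, the Kesten–Stigum bound has the right order for $d\le2$ and is too large by a factor of order $k^{1-2/d}$ for $d\ge3$. Our results on detection below that bound assume that the affinity within classes is at most twice the affinity across classes.

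## 1 Introduction

In a sparse stochastic block model with average degree $c$ and label correlation $\lambda$ along edges, polynomial-time algorithms find the communities above the Kesten–Stigum (KS) bound $c\lambda^2=1$ [1, 10, 16, 19]. Nothing can be found below this bound for $k=2$ classes [18]. The same is known for $k=3,4$ at large degree [20], and a recent preprint proves it for $k=3$ at every degree [21]. For large $k$ the bound is far from the truth, since exhaustive search can succeed at $c\lambda^2$ of order $(\log k)/k$ [6]. In the disassortative case, the exact threshold is described by an infinite-dimensional variational problem [8].

In a dynamical graph the labels change between snapshots. Ghasemian et al. [13] derived the corresponding KS bound, $c\lambda^2=(1-\eta^2)/(1+\eta^2)$, where $\eta$ is the label persistence. They conjectured it to be exact for two classes, and proposed the study of a hard but detectable phase for $k>4$. Dall'Amico, Couillet and Tremblay [9] made the bound explicit at finite horizon and built a Bethe-Hessian algorithm around it. They left open what the threshold is for $k>2$. The two-class model has also been analyzed at diverging degree [23].

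In [9, 13], a node that leaves its class picks a new one uniformly. Classes such as income brackets, political leanings or districts have neighbors, however, and statistical models of dynamical networks accordingly allow a general transition matrix [17]. We show that this matrix decides whether the KS bound is the truth, even when the edges treat all classes symmetrically. Specifically:

1. For classes on a line, with hopping rate at most a small constant times $k$, the KS bound is the exact long-horizon threshold for every $k$ and every degree (Theorem 1). We know of no earlier closed-form threshold for a sparse planted partition model, static or dynamical, with more than four classes.
2. For any symmetric positive semidefinite drift, the threshold is a Faber–Krahn constant up to a factor $O(\log k)$, whereas the KS bound is of the order of the spectral gap (Theorem 2).
3. On grids with hopping rate at most one, the logarithm disappears and two is the critical dimension (Theorem 3).

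The detection statements in items 2 and 3 assume $c_{\rm in}\le2c_{\rm out}$. The impossibility statements do not.

Our impossibility proofs start from the conditioned second moment method [6] in its sub-Gaussian form [22]. We reduce it to a bound on one tilted transition operator, of the kind used in Chernoff bounds for Markov chains [15]. On the line, that bound follows from a sharp discrete quartic Sobolev inequality. We prove the inequality by separating the first harmonic from the others, as Frank and Ivanisvili [12] do for a cubic inequality on cycles. The algorithm adapts the method of Hopkins and Steurer [14]. A related dependence on dimension appears in the detection of a single hidden path in noise [3].

**Notations.** For functions on $[k]=\{1,\dots,k\}$, we write $\langle f\rangle=\frac1k\sum_af(a)$, $\langle f,g\rangle=\langle fg\rangle$ and $\|f\|^2=\langle f^2\rangle$. A function also denotes the operator of multiplication by it. For operators, $\|\cdot\|$ is the operator norm. Euclidean and Frobenius norms are written $|\cdot|$. Constants $C$ may change from line to line and never depend on $n$.

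## 2 Model and setting

### 2.1 The dynamical block model with a general drift

Let $k\ge2$. The *drift* $P$ is a $k\times k$ stochastic matrix which is symmetric, irreducible and positive semidefinite. Its second largest eigenvalue is $\eta\in[0,1)$. The label trajectories $(\ell_{i,t})_{1\le t\le T}$ of the $n$ nodes are independent Markov chains with transition matrix $P$ and uniform initial law. Given the labels, all edges are independent, with

$$
\mathbb P\big(A^{(t)}_{ij}=1\mid\ell\big)=\frac cn\Big(1+\lambda K(\ell_{i,t},\ell_{j,t})\Big),\qquad K(a,b)=k\mathbb 1_{a=b}-1. \tag{1}
$$

The affinities are thus $c_{\rm in}=c(1+(k-1)\lambda)\ge0$ and $c_{\rm out}=c(1-\lambda)\ge0$. We set $\alpha^2=c\lambda^2$. The parameters $k,c,\lambda,P$ are known and stay fixed as $n\to\infty$.

The uniform reassignment of [9, 13] is $P=\eta I+(1-\eta)\mathbf 1\mathbf 1^{\sf T}/k$. Our main examples are $P=e^{-\varepsilon L}$, where $L$ is the combinatorial Laplacian of a connected graph on the classes. A node then hops to each adjacent class at rate $\varepsilon$ per snapshot. Whatever $P$ is, each snapshot taken alone is the same static block model.

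### 2.2 Detectability and the Kesten–Stigum bound

As in [9], an estimator $\hat\ell$ is assessed by its overlap, averaged over time:

$$
{\rm ov}(\ell,\hat\ell)=\frac1T\sum_{t=1}^T\ \max_{\pi\in S_k}\ \frac k{k-1}\Big(\frac1n\sum_{i=1}^n\mathbb 1_{\ell_{i,t}=\pi(\hat\ell_{i,t})}-\frac1k\Big).
$$

**Definition 1.** The communities are *detectable* if $\liminf_n\mathbb E\,{\rm ov}>0$ for some fixed $T$ and some estimator. They are *undetectable* if $\mathbb E\,{\rm ov}\to0$ for every estimator and every sequence of horizons $T=T_n$, bounded or not.

Each term of the overlap is nonnegative. Cutting time into blocks therefore shows that detection at one horizon gives detection at all longer ones, with an overlap bounded below uniformly in the horizon.

Let $\Sigma=(\eta^{2|s-t|})_{s,t\le T}$, and let $\Lambda$ be its largest eigenvalue. The KS bound is

$$
\alpha_c(T,\eta)=\Lambda^{-1/2},\qquad \alpha_c(\eta)=\lim_{T\to\infty}\alpha_c(T,\eta)=\sqrt{\frac{1-\eta^2}{1+\eta^2}}.
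$$

This is the quantity defined in [9]. Eliminating the temporal coordinates from the fixed-vector equation of their matrix $M_T$ leaves $x=\alpha^2\Sigma x$.

## 3 Main results

All our impossibility results come from one criterion, proved in Appendix A.

**Proposition 1.** *Suppose that, for some $\beta>0$,*

$$
\|Pe^VP\|\le\exp\Big(\frac{\|V\|^2}{2\beta}\Big)\qquad\text{for all }V:[k]\to\mathbb R\text{ with }\langle V\rangle=0. \tag{2}
$$

*Then the communities are undetectable whenever $\alpha^2<\beta$.*

### 3.1 The exact threshold for classes on a line

Let $L$ be the Laplacian of the path on $[k]$. Its spectral gap is $\gamma=4\sin^2(\pi/2k)$. For $P=e^{-\varepsilon L}$ we have $\eta=e^{-\varepsilon\gamma}$ and $\alpha_c(\eta)^2=\tanh(\varepsilon\gamma)$.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $k\ge2$, $0<\varepsilon\le\varepsilon_0k$, and $P=e^{-\varepsilon L}$ on the path. For all $c$ and $\lambda$:*

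*(i) if $\alpha<\alpha_c(\eta)$, the communities are undetectable;*

*(ii) if $\alpha>\alpha_c(\eta)$, they are detectable in polynomial time.*

So there is no hard phase on the line, however many classes there are. Part (ii) is a case of Proposition 2 below. Part (i) is proved in Appendix B, from a strengthened form of the inequality

$$
\langle g^4\rangle-1\le\frac4\gamma\langle g,Lg\rangle\qquad\text{whenever }\langle g^2\rangle=1. \tag{3}
$$

The constant in (3) is approached by small perturbations of $g=1$ along the slowest mode of $L$. These perturbations are the ones that define the KS bound. The inequality says that no sharply localized guess about the labels does better.

### 3.2 Arbitrary drift

Let $\mathcal E(g)=\langle g,(I-P)g\rangle$. Define the escape rate of a set $S$ of classes, and the *Faber–Krahn constant* of $P$, by

$$
\varrho(S)=\min_{g\ne0,\ {\rm supp}\,g\subset S}\frac{\mathcal E(g)}{\|g\|^2},\qquad \nu=\min_{1\le|S|\le k/2}\ \frac{|S|}k\,\varrho(S).
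$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every drift $P$ as in Section 2.1:*

*(i) if $\alpha^2<\nu/260$, the communities are undetectable;*

*(ii) if $\alpha^2\ge C\nu\log k$ and $c_{\rm in}\le2c_{\rm out}$, they are detectable by exhaustive search.*

The proof is in Appendices C and D, and its idea is a balance of costs. Guessing which nodes lie in $S$ costs an entropy of about $n|S|/k$, up to a logarithm. The guess stays valid for about $1/\varrho(S)$ snapshots, and each of them supplies evidence of order $n\alpha^2$.

Theorem 2 also shows that the condition on $\varepsilon$ in Theorem 1 is needed, up to a logarithm. Since $\nu\le1/k$, part (ii) gives detection below the KS bound on the line when $k$ is large and $\varepsilon$ exceeds a large constant times $k\log k$.

### 3.3 The critical dimension

Let the classes form the grid $[N]^d$, so that $k=N^d$. For $\varepsilon\le1$, the KS bound $\alpha_c(\eta)^2=\tanh(4\varepsilon\sin^2(\pi/2N))$ is of order $\varepsilon k^{-2/d}$.

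**Theorem 3.** *For each $d\ge2$ there is a constant $C_d$ such that, for all $N\ge2$, $0<\varepsilon\le1$ and $P=e^{-\varepsilon L}$ on $[N]^d$:*

*(i) if $\alpha^2\le\varepsilon/(C_dk)$, the communities are undetectable;*

*(ii) if $\alpha^2\ge C_d\varepsilon/k$ and $c_{\rm in}\le2c_{\rm out}$, they are detectable by exhaustive search.*

The proof is in Appendix E. For a box $S$ of side $b$, the product $|S|\varrho(S)$ is of order $\varepsilon b^{d-2}$. The coarsest structure is thus the easiest to find when $d=1$, and the finest when $d\ge3$. In dimension two all scales are comparable.

Neither side of Theorem 2 can be improved in order. Grids with $d\ge2$ attain the lower one. Independent snapshots attain the upper one: there $\nu=(k-1)/k^2$, and detection is impossible for $\alpha^2<2\log(k-1)/(k-1)$ [6].

## 4 Algorithm and comparison of thresholds

### 4.1 Reaching the Kesten–Stigum bound

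Write $\bar A^{(t)}_{ij}=A^{(t)}_{ij}-c/n$ and fix a target time $t_*$. For a path $p=(i_0,\dots,i_r)$ of distinct nodes, set

$$
Y_p=\sum_{\substack{t_1,\dots,t_r\in[T]\\ t_1=t_r=t_*}}\ \prod_{j=1}^r\bar A^{(t_j)}_{i_{j-1}i_j}\ \prod_{j=1}^{r-1}\eta^{|t_j-t_{j+1}|}.
$$

Let $\theta=\alpha^2\Lambda$ and $\mu=c|\lambda|\Lambda$, and assume $\theta>1$. Let $r$ be the least even integer with $\theta^r\ge n$, and let $\zeta=(r+1)!/(r+1)^{r+1}$.

**Algorithm 1.** For each $t_*\in[T]$:

1. Draw $\lceil1/\zeta\rceil$ independent uniform colorings of the nodes with $r+1$ colors [2]. Let $\zeta\chi_p$ be the fraction of them in which the nodes of $p$ have distinct colors.
2. For $v\ne1$, compute $y_v=n\mu^{-r}\sum_p\chi_pY_p$, where $p$ ranges over paths of length $r$ from node $1$ to node $v$. Set $y_1=0$.
3. Clip $y_v$ to $[-B,B]$, for a large constant $B$. Set $\hat\ell_{v,t_*}=1$ with probability $(1+y_v/B)/2$, and $\hat\ell_{v,t_*}=2$ otherwise.

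For each coloring, step 2 is a dynamic program over the last node, the last time and the set of colors used. Since $r=O(\log n)$ and $\zeta\ge e^{-r-1}$, the cost is polynomial in $n$, with an exponent that depends on the parameters.

Let $\mathbb Q$ be the law under which all edges are independent with probability $c/n$.

**Proposition 2.** *Fix $T$ and a drift $P$ as in Section 2.1.*

*(i) If $\alpha>\alpha_c(T,\eta)$, Algorithm 1 satisfies $\liminf_n\mathbb E\,{\rm ov}>0$.*

*(ii) If $\alpha<\alpha_c(T,\eta)$, any polynomials $f_n$ of degree $o(n)$ in the adjacency entries satisfy $(\mathbb Ef_n)^2=O(\mathbb E_{\mathbb Q}f_n^2)$.*

The proof, in Appendix F, follows the static arguments of [5, 14]. Part (ii) says that low-degree polynomials cannot strongly separate the model from pure noise. This is the usual evidence of computational hardness, not a proof of it.

### 4.2 Comparison

The table collects the bounds on $\alpha^2$. The symbol $\asymp$ hides constants that depend only on $d$. Detection below the KS bound assumes $c_{\rm in}\le2c_{\rm out}$.

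| Drift | KS bound $\alpha_c(\eta)^2$ | Onset of detectability |
|---|---|---|
| line, $\varepsilon\le\varepsilon_0k$ | $\tanh(4\varepsilon\sin^2\frac\pi{2k})$ | exactly the KS bound |
| grid, $d=2$, $\varepsilon\le1$ | $\asymp\varepsilon/k$ | $\asymp\varepsilon/k$ |
| grid, $d\ge3$, $\varepsilon\le1$ | $\asymp\varepsilon k^{-2/d}$ | $\asymp\varepsilon/k$ |
| uniform reassignment | $\asymp1-\eta$ | between orders $\frac{1-\eta}k$ and $\frac{(1-\eta)\log k}k$ |

The last row is Theorem 2 with $\nu=(1-\eta)(k-1)/k^2$.

## 5 Concluding remarks

With more than a few classes, the persistence $\eta$ no longer determines detectability. Two models can share the law of every snapshot and the value of $\eta$, while the KS bound is exact in one and too large by a power of $k$ in the other.

Several questions remain. In dimension two, we do not know whether the KS bound is exact or only of the right order. Theorem 1 does not cover the critical point. Nor does it identify the threshold at a prescribed finite $T$, a question which for $T=1$ is the static problem. Finally, we have not treated degree correction, and Algorithm 1 is much slower than the spectral method of [9].

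---

# Supplementary material

Throughout, $\phi_1,\dots,\phi_{k-1}$ are orthonormal mean-zero eigenfunctions of $P$, with eigenvalues $\eta=\eta_1\ge\dots\ge\eta_{k-1}\ge0$. With $\varphi=(\phi_1,\dots,\phi_{k-1})^{\sf T}$, we have $K(a,b)=\varphi(a)^{\sf T}\varphi(b)$. For two label arrays $x,y\in[k]^{n\times T}$, define

$$
R_t=\frac1n\sum_i\varphi(x_{i,t})\varphi(y_{i,t})^{\sf T},\qquad q_t=|R_t|^2=\frac1{n^2}\sum_{i,j}K(x_{i,t},x_{j,t})K(y_{i,t},y_{j,t}),\qquad Q=\sum_tq_t.
$$

Note that $q_t\le k^2$. Up to constants depending only on $k$,

$$
{\rm ov}(x,y)\asymp\frac1T\sum_t\sqrt{q_t(x,y)}. \tag{4}
$$

To see this, let $F$ be the empirical joint law of the two labelings at time $t$, with rows and columns centered. Then $q_t=k^2|F|^2$, and the overlap at time $t$ is $\frac k{k-1}\max_\pi\sum_bF(\pi(b),b)$. The latter is continuous and positively homogeneous in $F$. The sums average to zero over $\pi$, so their maximum vanishes only if they all do. By Birkhoff's theorem this forces $F=0$, and (4) follows by compactness.

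## A Proof of Proposition 1

In this appendix, constants do not depend on $T$.

**Step 1: two copies of one trajectory.** Given $(k-1)\times(k-1)$ matrices $M_t$, put

$$
V_t(a,b)=\varphi(a)^{\sf T}M_t\varphi(b),\qquad u_t(a)=\|V_t(a,\cdot)\|^2,\qquad v_t(b)=\|V_t(\cdot,b)\|^2.
$$

Then $\langle u_t\rangle=\langle v_t\rangle=|M_t|^2$. We claim that two independent stationary chains $X,X'$ satisfy

$$
\mathbb E\exp\sum_t\Big(V_t(X_t,X'_t)-\frac{u_t(X_t)+v_t(X'_t)}{4\beta}\Big)\le1. \tag{5}
$$

Define functions on $[k]^2$ by

$$
F_t(a,b)=e^{V_t(a,b)/2-v_t(b)/(4\beta)},\qquad G_t(a,b)=e^{V_t(a,b)/2-u_t(a)/(4\beta)}.
$$

The operator $F_t(P\otimes I)$ is block diagonal in $b$, and each $V_t(\cdot,b)$ has mean zero. Since $\|e^{V/2}P\|^2=\|Pe^VP\|$, assumption (2) gives $\|F_t(P\otimes I)\|\le1$. Likewise $\|(I\otimes P)G_t\|\le1$. The left side of (5) equals

$$
\Big\langle1,\ \prod_{t=1}^T\big[(I\otimes P)G_t\big]\big[F_t(P\otimes I)\big]\,1\Big\rangle,
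$$

which proves the claim.

**Step 2: an exponential moment.** Choose constants with $\alpha^2<a<a'<b<\beta/(1+\delta)$ and $\delta>0$. Let $x,y$ be independent arrays drawn from the prior. Call a time *good* if, at that time, every class has at most $(1+\delta)n/k$ nodes in both arrays. Let $Q^{\rm g}$ be the sum of $q_t$ over good times.

Fix $J\subset[T]$ and take $M_t=0$ outside $J$. Multiplying (5) over the $n$ nodes gives

$$
\mathbb E\Big[\mathbb 1_{\{\text{good times}\}=J}\ \exp\Big(n\sum_{t\in J}{\rm tr}(M_t^{\sf T}R_t)\Big)\Big]\le\exp\Big(\frac{(1+\delta)n}{2\beta}\sum_{t\in J}|M_t|^2\Big).
$$

Average over independent $\mathcal N(0,b/n)$ entries of the matrices $M_t$, $t\in J$, and then sum over $J$. This yields

$$
\mathbb E\,e^{nbQ^{\rm g}/2}\le2^T\big(1-(1+\delta)b/\beta\big)^{-k^2T/2}\le C^T. \tag{6}
$$

**Step 3: a posterior sample.** Let $Z_x$ be the likelihood ratio, with respect to $\mathbb Q$, of the graphs given $\ell=x$. Let $Z=\mathbb E_xZ_x$. For large $n$,

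$$
\mathbb E_{\mathbb Q}Z_xZ_y=\prod_t\prod_{i<j}\Big(1+\frac{\alpha^2}{n-c}K(x_{i,t},x_{j,t})K(y_{i,t},y_{j,t})\Big)\le e^{naQ/2}.
$$

Let $\ell'$ be drawn from the posterior given the graphs. The joint law of the graphs, $\ell$ and $\ell'$ has density $Z_xZ_y/Z$ with respect to the product of $\mathbb Q$ and two priors. Moreover $\mathbb P(Z<1/n)\le1/n$.

Fix $\xi>0$ and let $E=\{Q\ge\xi T,\ bQ^{\rm g}\ge a'Q\}$. On $E$ we have $aQ\le bQ^{\rm g}-(a'-a)\xi T$. Hence, by (6),

$$
\mathbb P\big((\ell,\ell')\in E\big)\le\frac1n+n\,\mathbb E_{x,y}\big[\mathbb 1_Ee^{naQ/2}\big]\le\frac1n+nC^Te^{-n(a'-a)\xi T/2}.
$$

This tends to zero uniformly in $T\ge1$.

Both $\ell$ and $\ell'$ have the prior as their marginal law. Each time is therefore good with probability $1-o(1)$, and $\mathbb E(Q-Q^{\rm g})=o(T)$. If $Q\ge\xi T$ and $E$ fails, then $Q-Q^{\rm g}\ge(1-a'/b)\xi T$, which has vanishing probability by Markov's inequality. As $\xi$ is arbitrary and $Q\le k^2T$, we obtain $\mathbb E\,Q(\ell,\ell')=o(T)$.

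**Step 4: any estimator.** Let $\bar K_{ijt}$ be the posterior mean of $K(\ell_{i,t},\ell_{j,t})$. By Cauchy–Schwarz,

$$
\frac{\mathbb E\,Q(\ell,\hat\ell)}T\le k\Big(\frac1{Tn^2}\sum_{i,j,t}\mathbb E\bar K_{ijt}^2\Big)^{1/2}=k\Big(\frac{\mathbb E\,Q(\ell,\ell')}T\Big)^{1/2}\to0.
$$

By (4), the expected overlap tends to zero. ∎

## B The line: proof of Theorem 1(i)

In this appendix, constants $C$ are absolute. Let $\vartheta=\pi/2k$. The eigenfunctions of $L$ are $\phi_j(a)=\sqrt2\cos((2a-1)j\vartheta)$, with eigenvalues $\gamma(1+\kappa_j)$, where

$$
\kappa_j=\frac{\sin^2j\vartheta}{\sin^2\vartheta}-1.
$$

For a function $g$ with $\langle g^2\rangle=1$, write

$$
g=m+h,\qquad h=h_1\phi_1+z,\qquad z=\sum_{j=2}^{k-1}h_j\phi_j,\qquad s=\|h\|,\qquad D=\sum_{j=2}^{k-1}\kappa_jh_j^2.
$$

Then $m^2+s^2=1$ and $\langle g,Lg\rangle=\gamma(s^2+D)$.

### B.1 A sharp quartic inequality with a remainder

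**Lemma 1.** *For every $k\ge2$ and every $g$ with $\langle g^2\rangle=1$,*

$$
\langle g^4\rangle-1\le4(s^2+D)-\tfrac1{50}(s^4+D).
$$

*Proof.* Let $w=\tan^2\vartheta$. The identity

$$
\frac1{\kappa_j}=\frac{\tan\vartheta}2\big(\cot(j-1)\vartheta-\cot(j+1)\vartheta\big)
$$

telescopes to $\sum_{j=2}^{k-1}1/\kappa_j=\frac34(1-w)$. Since $\phi_j^2\le2$, Cauchy–Schwarz gives

$$
\|z\|_\infty^2\le\tfrac32(1-w)D. \tag{7}
$$

We claim that there is a number $X\ge0$ such that

$$
\langle h^3\rangle^2\le DX,\qquad X+\langle h^4\rangle\le0.99\,(5s^4+4s^2D). \tag{8}
$$

The claim is homogeneous in $h$, so in proving it we take $s=1$. Put $y=\|z\|^2=1-h_1^2$.

*Case $k=2$.* Here $\langle h^3\rangle=0$ and $\langle h^4\rangle=1$. Take $X=0$.

*Case $k=3$.* Here $\langle h^4\rangle=3/2$, $D=2h_2^2$ and $\langle h^3\rangle=h_2(3h_1^2-h_2^2)/\sqrt2$. Take $X=9/4$.

*Case $k\ge4$.* Now $w\le0.172$ and $\kappa_2=(3-w)/(1+w)\ge1+\sqrt2$. It follows that $\kappa_3=\kappa_2^2-1\ge2\kappa_2$. Define positive numbers $a_1,a_2,a_3$ by

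$$
a_1^2=\tfrac32+2.2w,\qquad a_2^2=\tfrac32(1-w),\qquad a_3=4.95-a_1^2.
$$

They satisfy

$$
\frac9{2\kappa_2}\le a_1^2,\qquad 2a_1a_2\le3.06\le a_3,\qquad \frac2{a_3}+\frac{a_2^2}{3.96}\le1. \tag{9}
$$

For the first inequality, $9/(2\kappa_2)=\frac32+6w/(3-w)$. For the second, $4a_1^2a_2^2=9+4.2w-13.2w^2\le9.34$. The left side of the third is convex in $w$, and is below $0.97$ at $w=0$ and at $w=0.172$.

We have $\phi_1^2=1+\phi_2/\sqrt2$. For $j\ge2$ we have $\phi_1\phi_j=(\phi_{j-1}+\phi_{j+1})/\sqrt2$, with $\phi_k=0$. Therefore

$$
\langle h^3\rangle=\frac3{\sqrt2}h_1^2h_2+3\sqrt2\,h_1\sum_{j=3}^{k-1}h_{j-1}h_j+\langle z^3\rangle.
$$

By Cauchy–Schwarz with the increasing weights $\kappa_j$, the square of the sum of the first two terms is at most

$$
D\Big(\frac{9h_1^4}{2\kappa_2}+\frac{18h_1^2y}{\kappa_3}\Big)\le Da_1^2(h_1^4+2h_1^2y)=Da_1^2(1-y^2).
$$

By (7), $|\langle z^3\rangle|\le a_2y\sqrt D$. Using $a_2\le a_1$ and (9), we get

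$$
\langle h^3\rangle^2\le D\big(a_1\sqrt{1-y^2}+a_2y\big)^2\le D(a_1^2+a_3y).
$$

Take $X=a_1^2+a_3y$. By (7), Cauchy–Schwarz and the last inequality in (9),

$$
\langle h^4\rangle\le\|h\|_\infty^2\le\big(\sqrt2|h_1|+a_2\sqrt D\big)^2\le a_3(1-y)+3.96D.
$$

Thus $X+\langle h^4\rangle\le4.95+3.96D$, which proves (8).

We return to general $s$. Expanding the variance of $g^2=m^2+2mh+h^2$ gives

$$
\langle g^4\rangle-1=4s^2-5s^4+4m\langle h^3\rangle+\langle h^4\rangle.
$$

Let $\rho=\sqrt{0.99}<0.995$. By (8), $4m\langle h^3\rangle\le4\rho m^2D+X/\rho$, and so

$$
4m\langle h^3\rangle+\langle h^4\rangle\le4\rho m^2D+\rho(5s^4+4s^2D)=\rho(5s^4+4D).
$$

The lemma follows. ∎

### B.2 From the inequality to the threshold

We verify (2) with $\beta=\alpha_c(\eta)^2$. Put $\Gamma=\eta^{-2}-1$, so that $1/(2\beta)=1/\Gamma+1/2$. Since $\gamma\le\pi^2/k^2$, taking $\varepsilon_0$ small gives $\Gamma k\le4\pi^2\varepsilon_0\le1$.

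The norm $\|Pe^VP\|$ is the supremum of $\langle g^2e^V\rangle/\langle g,P^{-2}g\rangle$ over $g$ with $\langle g^2\rangle=1$ and $m\ge0$. By Bernoulli's inequality,

$$
\langle g,P^{-2}g\rangle=m^2+\sum_{j\ge1}(1+\Gamma)^{1+\kappa_j}h_j^2\ge1+\Gamma(s^2+D).
$$

Write $V=\Gamma U$. If $\|U\|\ge\sqrt k$, then $\|U\|_\infty\le\sqrt k\|U\|\le\|U\|^2$, and (2) follows from $\|Pe^VP\|\le e^{\max V}$. We may therefore assume $\|U\|_\infty\le k$, so that $\|V\|_\infty\le1$. It suffices to prove

$$
\langle g^2e^V\rangle\le1+\Gamma(s^2+D)+\big(\Gamma+\tfrac12\Gamma^2\big)\|U\|^2. \tag{10}
$$

Let $u=g^2-1$, which has mean zero and satisfies $\|u\|_\infty\le k$. For $|x|\le1$ we have $e^x\le1+x+x^2/2+x^3/6+x^4$. Hence (10) holds as soon as $\mathcal R\le\mathcal S$, where

$$
\mathcal R=\frac\Gamma2\langle uU^2\rangle+\frac{\Gamma^2}6\langle(1+u)U^3\rangle+\Gamma^3\langle(1+u)U^4\rangle,\qquad \mathcal S=\|U\|^2-\langle uU\rangle+s^2+D.
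$$

Since $\|u\|^2=\langle g^4\rangle-1$, Lemma 1 gives

$$
\mathcal S\ge\|U-u/2\|^2+\tfrac1{200}(s^4+D). \tag{11}
$$

Set $v=h_1\phi_1$, $u'=u-2v$ and $U'=U-v$. Then

$$
u'=2(m-1)v+2mz+h^2-s^2.
$$

Here $|m-1|\le s^2$ and $\|z\|^2\le D$. By (7), $\|h^2-s^2\|\le s\|h\|_\infty\le C(s^2+\sqrt D)$. Together with (11), these bounds give

$$
\|u'\|,\ \|U'\|,\ \|v^2\|\le C\sqrt{\mathcal S},\qquad \|u'\|_\infty,\ \|U'\|_\infty,\ \|v\|_\infty\le3k.
$$

Expand $\mathcal R$ into monomials in $v,u',U'$. A monomial of degree $p\in\{3,4,5\}$ has a coefficient of size at most $C\Gamma^{p-2}$. The monomial $v^3$ has mean zero, because $\phi_1$ is odd under reflection of the path.

Every other monomial is divisible by a product of two members of $\{u',U',v^2\}$, possibly equal. Apply Cauchy–Schwarz to those two, and bound the at most $p-2$ remaining factors in sup norm. The mean of the monomial is then at most $Ck^{p-2}\mathcal S$ in absolute value.

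Therefore $|\mathcal R|\le C\Gamma k\,\mathcal S$, which is at most $\mathcal S$ when $\varepsilon_0$ is small enough. This proves (2), and Proposition 1 gives Theorem 1(i). ∎

## C Proof of Theorem 2(i)

**A quartic inequality.** Let $g\ge0$ with $\langle g^2\rangle=1$. We first show, by the truncation method of [4], that

$$
\|g^2-1\|^2\le520\,\mathcal E(g)/\nu. \tag{12}
$$

Let $m$ be a median of $g$, so that $m^2\le2$. The positive and negative parts of $g-m$ are each supported on at most $k/2$ classes, and their energies sum to at most $\mathcal E(g)$. Hence $\|g-m\|^2\le\mathcal E(g)/(2\nu)$.

Let $h=(g-m)_+$. For $j\in\mathbb Z$, set

$$
f_j=\min\{(h-2^j)_+,\,2^j\},\qquad p_j=\langle\mathbb 1_{h>2^j}\rangle\le\min\{\tfrac12,4^{-j}\}.
$$

By the definition of $\nu$,

$$
\nu4^jp_{j+1}\le\nu\|f_j\|^2\le p_j\,\mathcal E(f_j)\le4^{-j}\mathcal E(f_j).
$$

The $f_j$ are nondecreasing functions of $h$ that sum to $h$, so $\sum_j\mathcal E(f_j)\le\mathcal E(h)\le\mathcal E(g)$. Consequently

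$$
\langle h^4\rangle\le\sum_j16^{j+2}p_{j+1}\le256\,\mathcal E(g)/\nu.
$$

Since $|g^2-m^2|\le2m|g-m|+h^2$, we conclude that

$$
\|g^2-1\|^2\le\|g^2-m^2\|^2\le16\|g-m\|^2+2\langle h^4\rangle,
$$

which gives (12).

**The tilted operator.** We use the variational argument of Donsker and Varadhan [11]. Let $\langle V\rangle=0$ and $H=e^{V/2}P^2e^{V/2}$. The Perron eigenvalue of $H$ is $\rho=\|Pe^VP\|$. Let $g>0$ be its eigenfunction, with $\langle g^2\rangle=1$.

The matrix $\tilde H(a,b)=H(a,b)g(b)/(\rho g(a))$ is stochastic, with stationary density $g^2$. By Jensen's inequality,

$$
-\tfrac12\tilde HV\le\log\big(\tilde He^{-V/2}\big)=\tfrac12V+\log\frac{P^2g}g-\log\rho.
$$

Average against $g^2$. Using $\log x\le x-1$, then $P^2\preceq P$, then (12), we find

$$
\log\rho\le\langle g^2V\rangle-\langle g,(I-P^2)g\rangle\le\|V\|\sqrt{520\,\mathcal E(g)/\nu}-\mathcal E(g)\le\frac{130}\nu\|V\|^2.
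$$

Thus (2) holds with $\beta=\nu/260$, and Proposition 1 applies. ∎

## D Exhaustive search and proof of Theorem 2(ii)

Assume $c_{\rm in}\le2c_{\rm out}$. Then both affinities are at most $2c$, and $|\lambda|\le2/k$.

### D.1 Searching a family of candidates

Fix $T$, a nonempty set $U\subset[k]$ and a number $p\ge1/k$. For $z\in[k]^{n\times T}$, put

$$
m_{a,t}(z)=\frac1n\sum_{i:\,z_{i,t}=a}\varphi(\ell_{i,t}),\qquad \Psi(z)=\sum_t\sum_{a\in U}|m_{a,t}(z)|^2.
$$

**Lemma 2.** *Let $\mathcal Z$ be a deterministic family of arrays in which, at every time, each label of $U$ is given to at most $2pn$ nodes. Suppose that $\alpha>0$ and*

$$
\log|\mathcal Z|\le\alpha^2nT|U|/20000.
$$

*Suppose also that, with probability tending to one, some $z^*\in\mathcal Z$ has $\Psi(z^*)\ge T|U|p/5$. Then the communities are detectable.*

*Proof.* Let $\hat z$ maximize over $\mathcal Z$ the score

$$
{\rm sign}(\lambda)\sum_t\ \sum_{i<j:\ z_{i,t}=z_{j,t}\in U}\bar A^{(t)}_{ij}.
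$$

Given $\ell$, the score has mean $\frac12c|\lambda|n\Psi(z)+O(1)$ and variance at most $v=4cnT|U|p^2$. Put $x=c|\lambda|nT|U|p/40$, and note that $x\le v$. By Bernstein's inequality, the score deviates from its mean by more than $x$ with probability at most

$$
2e^{-x^2/(3v)}=2e^{-\alpha^2nT|U|/19200}.
$$

With probability tending to one, no member of $\mathcal Z$ deviates that much. The mean score of $z^*$ is at least $4x-O(1)$, so that of $\hat z$ is at least $2x-O(1)$. Hence $\Psi(\hat z)\ge T|U|p/10-o(1)$. Finally,

$$
q_t(\ell,\hat z)=k\sum_{a\in[k]}|m_{a,t}(\hat z)|^2-\Big|\frac1n\sum_i\varphi(\ell_{i,t})\Big|^2,
$$

and the last term tends to zero in probability. The conclusion follows from (4). ∎

### D.2 A set of classes that retains its nodes

We recall Cheeger's argument. Let $W$ be a symmetric stochastic matrix, and let $g\ge0$ have $\langle g^2\rangle=1$. Then some nonempty set $S'\subset{\rm supp}\,g$ satisfies

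$$
\langle\mathbb 1_{S'},(I-W)\mathbb 1_{S'}\rangle\le\langle\mathbb 1_{S'}\rangle\sqrt{2\langle g,(I-W)g\rangle}. \tag{13}
$$

Indeed, take $S'=\{g^2>x\}$ and integrate over $x>0$. The quantity $\langle\mathbb 1_{S'}\rangle$ integrates to one. The left side integrates to $\frac1{2k}\sum_{a,b}W(a,b)|g(a)^2-g(b)^2|$, which is at most the square root by Cauchy–Schwarz.

Now let $S$ attain $\nu$, and let $g\ge0$ with $\langle g^2\rangle=1$ attain $\varrho=\varrho(S)$. Take

$$
T=1+\lfloor1/(64\varrho)\rfloor,\qquad W=P^{2(T-1)}.
$$

Since $I-W\preceq2(T-1)(I-P)$, the square root in (13) is at most $1/4$. Put $p=|S'|/k\le1/2$. The norm $\|P^{t-1}\mathbb 1_{S'}\|$ is nonincreasing in $t$, so

$$
\|P^{t-1}\mathbb 1_{S'}\|^2\ge3p/4\qquad\text{for all }t\le T.
$$

Take $U=\{1\}$. Let $\mathcal Z$ consist of the time-constant arrays with values in $\{1,2\}$ and at most $2pn$ nodes labeled $1$. Then

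$$
\log|\mathcal Z|\le2pn\log\frac e{2p}\le4pn\log k.
$$

Let $z^*$ give label $1$ exactly to the nodes with $\ell_{i,1}\in S'$. By the law of large numbers, $z^*\in\mathcal Z$ with probability tending to one, and

$$
|m_{1,t}(z^*)|^2\to\|P^{t-1}\mathbb 1_{S'}\|^2-p^2\ge p/4.
$$

Lemma 2 therefore applies when $\alpha^2\ge80000\,(p/T)\log k$. Since $p/T\le64\nu$, this proves Theorem 2(ii). ∎

## E Grids: proof of Theorem 3

**Part (i).** Bollobás and Leader [7] proved that a set $S'\subset[N]^d$ with $|S'|\le k/2$ has edge boundary

$$
|\partial S'|\ge\min_{1\le j\le d}\ j\,|S'|^{1-1/j}N^{d/j-1}.
$$

In particular $|\partial S'|\ge|S'|^{1-1/d}$.

Let $g$ have norm one and support in $S$, with $|S|\le k/2$. Applying (13) to $|g|$ with $W=I-L/(2d)$ gives $\langle g,Lg\rangle\ge|S|^{-2/d}/(4d)$. Since $\|\varepsilon L\|\le4d$, we also have $I-P\succeq\varepsilon L/(8d)$. For $d\ge2$ it follows that

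$$
\nu\ge\frac\varepsilon{32d^2k}\min_S|S|^{1-2/d}=\frac\varepsilon{32d^2k}.
$$

Theorem 2(i) now gives the claim.

**Part (ii).** Here we follow all classes at once, so that the entropy $\log k$ is paid only once. Let $\tau=1+\lfloor1/(16d\varepsilon)\rfloor$, and cut $T=J\tau$ snapshots into $J$ blocks of length $\tau$. Let $z^*_{i,t}$ be the label of node $i$ at the start of the block containing $t$. Take $U=[k]$ and $p=1/k$.

For $s<\tau$, the probability of making no hop gives $P^{2s}(a,a)\ge e^{-4d\varepsilon s}\ge3/4$. If $t$ is $s$ steps after the start of its block, then

$$
|m_{a,t}(z^*)|^2\to\frac{P^{2s}(a,a)}k-\frac1{k^2}\ge\frac p4.
$$

A step of $P^\tau$ is determined by its starting point and a word in the $2d$ lattice directions. The length of this word is Poisson with mean $2d\varepsilon\tau\le2d+1$. One row of $z^*$ therefore has entropy $H\le\log k+Jh_d$, where $h_d$ depends only on $d$.

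Let $\mathcal Z$ contain the arrays $z$ that satisfy $\mathbb P(z^*=z)\ge e^{-n(H+1)}$ and have all class sizes at most $2n/k$. By the law of large numbers, $z^*\in\mathcal Z$ with probability tending to one. For $J\ge1+\log k$,

$$
\log|\mathcal Z|\le n(H+1)\le nJ(h_d+1).
$$

Lemma 2 applies when $\alpha^2\ge20000(h_d+1)/(k\tau)$. Since $1/\tau\le16d\varepsilon$, the proof is complete. ∎

## F Proof of Proposition 2

Here constants may depend on all the parameters and on $T$.

### F.1 Analysis of Algorithm 1

Fix $t_*$ and $v\ne1$, and put $\sigma_i=\phi_1(\ell_{i,t_*})$. We will show that, for some constant $\delta>0$,

$$
\mathbb E[y_v\sigma_1\sigma_v]\ge\delta,\qquad \mathbb E\,y_v^2\le C. \tag{14}
$$

**First moment.** For any class $a$,

$$
\mathbb E\big[K(a,\ell_{i,t})\phi_1(\ell_{i,t'})\big]=\eta^{|t-t'|}\phi_1(a).
$$

Integrating the nodes of $p$ one after another gives

$$
\mathbb E[Y_p\sigma_1\sigma_v]=(c\lambda/n)^r\,(\Sigma^{r-1})_{t_*t_*}.
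$$

The matrix $\Sigma$ is positive semidefinite and has a positive unit top eigenvector $\omega$. So $(\Sigma^{r-1})_{t_*t_*}\ge\omega_{t_*}^2\Lambda^{r-1}$. There are $(1-o(1))n^{r-1}$ paths, $r$ is even, and $\mathbb E\chi_p=1$. The first bound in (14) follows.

**Second moment.** The colorings are independent of the graphs, and $\mathbb E\chi_p\chi_{p'}\le2$. It is thus enough to prove

$$
\sum_{p,p'}|\mathbb E\,Y_pY_{p'}|\le C\mu^{2r}/n^2. \tag{15}
$$

An *excursion* of $p'$ is a subpath whose endpoints lie on $p$, while its edges and inner nodes do not. Suppose that $p'$ has $j$ excursions and shares $s$ edges with $p$. Call *junctions* the nodes $1$ and $v$ and the endpoints of the excursions.

The junctions cut $p\cup p'$ into at most $4j+2$ segments, each either private to one path or shared by both. Fix all time indices and condition on the trajectories of the junctions. The segments are then independent. We take the absolute value of each conditional expectation, bound the weights $\eta^{|t-t'|}$ at the junctions by one, and sum over the time indices.

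*Private segments.* Consider a private segment with $b$ edges at times $t_1,\dots,t_b$. Let $a,a'$ be the labels of its endpoints at times $t_1,t_b$. Its conditional expectation is

$$
\Big(\frac{c\lambda}n\Big)^b\sum_l\phi_l(a)\phi_l(a')\prod_{i<b}\eta_l^{|t_i-t_{i+1}|}.
$$

This is at most $k(c|\lambda|/n)^b\prod_i\eta^{|t_i-t_{i+1}|}$ in absolute value. Including the weights and summing over times gives at most $kT(c|\lambda|/n)^b\Lambda^{b-1}\le C(\mu/n)^b$.

*Shared segments.* A shared edge $\{i,i'\}$ satisfies

$$
\big|\mathbb E[\bar A^{(t)}_{ii'}\bar A^{(t')}_{ii'}\mid\ell]\big|\le\frac cn\Big(\mathbb 1_{t=t'}\big(1+\lambda K(\ell_{i,t},\ell_{i',t})\big)+\frac Cn\Big).
$$

Let $w(t,t')=\mathbb 1_{t=t'}+C/n$. The expression in parentheses is nonnegative and at most $Cw(t,t')$. It averages to $w(t,t')$ over the trajectory of either endpoint.

On a shared segment with $b$ edges, use the uniform bound for the last edge, and integrate the inner nodes starting from that end. The result is at most $C(c/n)^b\prod_iw(t_i,t'_i)$. The sum over times, with its weights, is governed by the $T^2\times T^2$ matrix with entries

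$$
\sqrt{w(t_1,t_1')}\ \eta^{|t_1-t_2|+|t_1'-t_2'|}\ \sqrt{w(t_2,t_2')}.
$$

This matrix is within $O(n^{-1/2})$ of $\Sigma$ padded with zeros. Since $b=O(\log n)$, the segment contributes at most $C(c\Lambda/n)^b=C(\mu^2/(\theta n))^b$.

Multiplying over the segments gives

$$
|\mathbb E\,Y_pY_{p'}|\le C^{j+1}\mu^{2r}\theta^{-s}n^{s-2r}.
$$

*Counting.* There are at most $n^{r-1}$ choices of $p$, and at most $n^{r-s-j}$ choices of the nodes of $p'$ outside $p$. The rest of $p'$ is determined by the endpoints and lengths of its successive excursions.

- If $j=0$, then $p'=p$ and $s=r$.
- If $j=1$, there are at most $s+1$ possibilities for a given $s$.
- If $j\ge2$, there are at most $(r+1)^{3j}$ possibilities in all.

The left side of (15) is therefore at most

$$
\frac{C\mu^{2r}}{n^2}\Big(n\theta^{-r}+\sum_{s\ge0}(s+1)\theta^{-s}+\sum_{j\ge2}C^j(r+1)^{3j}n^{1-j}\Big).
$$

The expression in parentheses is bounded. This proves (15), and hence (14).

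**Rounding.** Since $|\sigma_1\sigma_v|\le k$, clipping changes $\mathbb E[y_v\sigma_1\sigma_v]$ by at most $k\,\mathbb Ey_v^2/B$. This is at most $\delta/2$ for large $B$. With $f=\mathbb 1_{\{1\}}-\mathbb 1_{\{2\}}$, we get

$$
\mathbb E\Big[\sigma_1\cdot\frac1n\sum_v\phi_1(\ell_{v,t_*})f(\hat\ell_{v,t_*})\Big]\ge\frac\delta{2B}-o(1).
$$

Since $\langle f\rangle=0$, the average over $v$ is a fixed linear functional of $R_{t_*}(\ell,\hat\ell)$. So $\mathbb E\sqrt{q_{t_*}}$ is bounded away from zero, and (4) proves part (i).

If $\alpha>\alpha_c(\eta)$, then $\alpha>\alpha_c(T,\eta)$ for large $T$. This gives Theorem 1(ii). ∎

### F.2 Low-degree polynomials

Let $D=o(n)$ be the degree, and choose $\alpha^2<a<b<1/\Lambda$. Expand $f_n$ in the orthonormal basis of $L^2(\mathbb Q)$ formed by products of normalized centered edges. By Cauchy–Schwarz, for large $n$,

$$
\frac{(\mathbb Ef_n)^2}{\mathbb E_{\mathbb Q}f_n^2}\le\sum_{|H|\le D}\Big(\frac{\alpha^2}{n-c}\Big)^{|H|}\Big(\mathbb E\prod_{(i,j,t)\in H}K(\ell_{i,t},\ell_{j,t})\Big)^2\le\mathbb E_{x,y}\sum_{l\le D}\frac{(anQ/2)^l}{l!}.
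$$

Here $H$ ranges over sets of time-stamped edges, and $x,y$ are independent draws from the prior. The second inequality holds because every monomial in the expansion of $Q^l$ has a square as its expectation.

We have $nQ=|n^{-1/2}\sum_i\xi_i|^2$, where the vectors $\xi_i=(\varphi(x_{i,t})\otimes\varphi(y_{i,t}))_{t\le T}$ are i.i.d., bounded and centered. Their covariance is block diagonal with blocks $((\eta_j\eta_l)^{|s-t|})_{s,t}$, so its norm is $\Lambda$. Hence

$$
\log\mathbb Ee^{u\cdot\xi_1}\le(\Lambda+o(1))|u|^2/2\qquad\text{as }u\to0.
$$

Chernoff's bound on a finite net of directions gives a constant $\delta>0$ such that $\mathbb P(nQ\ge z)\le Ce^{-bz/2}$ for all $z\le\delta n$.

On $\{Q\le\delta\}$, we bound the truncated series by $e^{anQ/2}$, which contributes $O(1)$. On $\{Q>\delta\}$, the series is at most $e^{o(n)}$, because $Q\le k^2T$ and $D=o(n)$. That event has probability at most $Ce^{-b\delta n/2}$, so its contribution vanishes. This proves part (ii). ∎

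## References

[1] E. Abbe, C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.

[2] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.

[3] E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.

[4] D. Bakry, T. Coulhon, M. Ledoux, L. Saloff-Coste. Sobolev inequalities in disguise. *Indiana Univ. Math. J.*, 1995.

[5] A. Bandeira, J. Banks, D. Kunisky, C. Moore, A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*, 2021.

[6] J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

[7] B. Bollobás, I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 1991.

[8] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.

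[9] L. Dall'Amico, R. Couillet, N. Tremblay. Community detection in sparse time-evolving graphs with a dynamical Bethe-Hessian. *NeurIPS*, 2020. arXiv:2006.04510.

[10] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

[11] M. Donsker, S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.

[12] R. Frank, P. Ivanisvili. The sharp log Sobolev inequality on finite cycles. arXiv:2605.29035, 2026.

[13] A. Ghasemian, P. Zhang, A. Clauset, C. Moore, L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X*, 2016.

[14] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

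[15] P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*, 1998.

[16] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[17] C. Matias, V. Miele. Statistical clustering of temporal networks through a dynamic stochastic block model. *J. R. Stat. Soc. B*, 2017.

[18] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[19] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

[20] E. Mossel, A. Sly, Y. Sohn. Exact phase transitions for stochastic block models and reconstruction on trees. *STOC*, 2023.

[21] OpenAI. The exact reconstruction threshold for the three-state symmetric channel. Preprint, github.com/openai/math, 2026.

[22] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.

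[23] X. Yang, B. Lin, S. Sen. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. arXiv:2401.08167, 2024.
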